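# UNDECIDABILITY AND RATES OF SECRET LEARNING IN MEMORYLESS GAME SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite memoryless two person game systems in which player 1 chooses hidden actions and player 2 only observes the public states. We ask whether player 1 can obtain the total information on player 2's strategy while giving away arbitrarily little about his own. We prove that no algorithm decides this question, even with two strategies for player 1, fifteen for player 2, three states and a fixed number of actions, and that it has no single-letter criterion. When the answer is positive, however, the speed of learning is governed by an integer $d$ computable by linear programming. For a small fixed allowance of leaked information, the least missing information after $t$ stages is $\exp(-\Theta(t^{1/2^d}))$ if $d\ge1$, and decays at least exponentially if $d=0$. Every $d\ge1$ occurs.

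## 1. Introduction.

Kai and Kanō [1] proposed to judge a game by what the players learn about each other. In their view the winner is the player who identifies his opponent's strategy and keeps his own unknown. Their theorems, which build on Rényi [2], concern the first half of this aim: they give sufficient conditions for obtaining the total information on a strategy from a sequence of states. The problem of the present paper is to determine when both halves can be achieved together, and how fast.

We use a simple model in which a player can make an effort at secrecy. The two strategies are drawn once, at the beginning. At each stage player 1 takes an action which player 2 does not see. Both players then observe a state, whose distribution depends only on the two strategies and the current action. Thus the system has no memory, and player 2 makes no further choices.

One would expect a criterion consisting of finitely many conditions on the one-stage distributions, and there is one if all probabilities are positive. Our main result is that the general problem is undecidable. Indeed, no effectively enumerable list of checkable sufficient conditions covers all the systems in which player 1 succeeds. Our second result determines the order of the best error exponent in every system where he succeeds, except that in the fastest case it gives only exponential decay as an upper bound.

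The closest earlier work on secrecy is the square root law of covert communication [3], [4] and of covert sensing [5]. There an active party imitates one fixed idle behavior. Here all strategies of player 1 can adapt to one another, and this produces fourth roots, eighth roots and so on. Undecidability is known for imitation problems with an evolving hidden state [6], for capacities of channels with memory [7], and for coding in networks [8]. Models whose only unknown is a fixed finite parameter have been a tractable alternative. For such models Chatterjee, Doyen, Raskin and Sankur [9] decide whether the value is 1 and approximate the value in general. As a by-product we show that their exact threshold problem is undecidable.

In section 2 we define the systems and the amounts of information. In section 3 we prove the undecidability and its consequences. In section 4 we give a sufficient condition and a necessary condition, and determine the rates. In the last section we discuss the scope of the results.

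## 2. Information in game systems with hidden actions.

Let $\theta_1$ and $\theta_2$ be independent random parameters, the *strategies* of the players. They take values in finite sets $K$ and $L$, each with at least two elements, and every value has positive probability. Let $A$ be a finite set of *actions* and $S$ a finite set of *states*. If $\theta_1=k$, $\theta_2=l$ and player 1 takes the action $a$, the state $s$ appears with probability $W(s|k,l,a)$, whatever happened before.

After $t$ stages player 2 knows $\theta_2$ and $\xi_t=(s_1,\dots,s_t)$. Player 1 knows $\theta_1$ and his *record* $h_t=(a_1,s_1,\dots,a_t,s_t)$. A *plan* specifies the distribution of each next action as a function of $\theta_1$ and the record. The plan is known to player 2. The amounts of information obtained by the players are

$$J_{1:2}(t)=H(\theta_2)-H(\theta_2|\theta_1,h_t),\qquad J_{2:1}(t)=H(\theta_1)-H(\theta_1|\theta_2,\xi_t),$$

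where entropies are measured in bits and conditional entropies are averaged. Both amounts are nondecreasing in $t$. We call $M_t=H(\theta_2)-J_{1:2}(t)$ the *missing information*.

**DEFINITION 1.** A system is *secretly learnable* if for every $\delta>0$ there is a plan such that

$$\lim_{t\to\infty}J_{1:2}(t)=H(\theta_2)\qquad\text{and}\qquad\lim_{t\to\infty}J_{2:1}(t)\le\delta .$$

Let $P^t_{kl}$ and $Q^t_{kl}$ be the distributions of $h_t$ and $\xi_t$ given $\theta_1=k$, $\theta_2=l$. Writing TV for the total variation distance, we put

$$\Delta_t=\max_{k,k',l}\mathrm{TV}(Q^t_{kl},Q^t_{k'l}),\qquad \Omega_t=\max_{k,\ l\ne l'}\sum_h\min\{P^t_{kl}(h),P^t_{kl'}(h)\}.$$

Let $e_t$ be the least error probability in guessing $\theta_2$ from $(\theta_1,h_t)$. The letters $c,C$ denote positive constants which may change from line to line. They never depend on $t$ or on the plan.

**LEMMA 1.** (a) $c\Delta_t^2\le J_{2:1}(t)\le C\Delta_t$.

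(b) $c\,\Omega_t\le e_t\le C\,\Omega_t$ *and* $e_t\le M_t\le C\sqrt{e_t}$.

(c) *The system is secretly learnable if and only if the infimum of $\Delta_t+\Omega_t$ over all plans and all $t$ is zero.*

**PROOF.** (a) The lower bound follows from Pinsker's inequality and the triangle inequality. For fixed $l$, the measure $\min_kQ^t_{kl}$ has mass at least $1-|K|\Delta_t$ and does not depend on $k$. Convexity of mutual information in the channel therefore gives $J_{2:1}(t)\le|K|\Delta_t\log_2|K|$.

(b) For nonnegative numbers, the sum of all but a largest one lies between the largest pairwise minimum and the sum of all pairwise minima. This gives the first two inequalities. A distribution with largest mass $p$ has entropy at least $-\log_2p\ge1-p$, so $e_t\le M_t$. The last inequality follows from Fano's inequality.

(c) Necessity follows from (a) and (b). Conversely, choose for each $j\ge1$ a finite plan whose missing and leaked information are both at most $2^{-j}\delta$. Run these plans one after another, each without using the earlier records. The blocks are independent given $(\theta_1,\theta_2)$, so the total leak is at most $\sum_j2^{-j}\delta=\delta$. The missing information after the $j$-th block is at most $2^{-j}\delta$. □

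## 3. Undecidability of secret learning.

Suppose that an action sometimes produces the same state as waiting. Player 1 can then carry out a long sequence of actions before player 2 notices anything. The probability of remaining unnoticed depends on $\theta_2$ and is a product over the actions taken. We use these products as the counters of a machine.

### A. Counter machines and discounted sums.

A *two-counter machine* has counters $n_1,n_2\ge0$ and finitely many labels. Each label $q$ carries one of the following instructions:

* halt;
* increase $n_j$ and go to $q'$;
* if $n_j=0$ go to $q'$, otherwise decrease $n_j$ and go to $q''$.

On input $N$ the machine starts at its initial label with $(n_1,n_2)=(N,0)$. By Minsky [10, Chapter 14] there is a machine whose set of halting inputs is not recursive. We fix one. Without changing that set, we let it begin by increasing $n_1$ twice and $n_2$ once, and then undoing these three steps.

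Simulating a counter machine by penalizing false steps is a known method. It was used for discounted sums with several discount factors by Boker and Hefetz [11]. We need a version with no control state, in which an infinite computation has an exactly prescribed value.

**LEMMA 2.** *Put $I=\{1,\dots,15\}$. There are a finite set $A_0$ with $|A_0|\ge15$, rational numbers $\lambda_i(a)\in(0,1/4]$ and $b_i(a)$, and integers $\nu_i$, for $i\in I$ and $a\in A_0$, with the following property. For an input $N$ and an infinite word $w=a_1a_2\cdots$ over $A_0$, put*

$$r_i(a)=b_i(a)\,2^{\nu_iN},\qquad R_i(w)=\sum_{t\ge1}r_i(a_t)\prod_{u<t}\lambda_i(a_u),\qquad R(w)=\sum_{i\in I}R_i(w).$$

(a) *If the machine halts on $N$, then $\max_wR(w)<0$.*

(b) *If it does not halt on $N$, there is a word $w$ with $R(w)=0$ for which the fifteen sequences $(\lambda_i(a_t))_{t\ge1}$ are pairwise different.*

**PROOF.** For each instruction $q$ of the third kind we add two labels $q^\uparrow,q^\downarrow$. We identify all labels with $1,\dots,Q$ and put $\rho=4^{-Q-1}$. A *position* is a vector $p=(z,n_1,n_2,m)\in\mathbb Z^4$. The initial position $p_1$ has $z$ equal to the initial label, $n_1=N$ and $n_2=m=0$.

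The set $A_0$ consists of the actions in Table 1. An increasing instruction supplies the first row, an instruction of the third kind supplies the other six, and a halting instruction supplies none. The six initial instructions already supply 21 actions.

Table 1

| action | tests | change of counters | new label | price | discount |
|---|---|---|---|---|---|
| inc | $z=q$ | $n_j+1$ | $q'$ | $0$ | $\rho$ |
| zero | $z=q,\ n_j=0$ | none | $q'$ | $0$ | $\rho$ |
| dec | $z=q$ | $n_j-1$ | $q^\uparrow$ | $-\rho^{2n_j+2}$ | $\rho^3$ |
| up | $z=q^\uparrow$ | $m+1$ | $q^\uparrow$ | $0$ | $\rho$ |
| turn | $z=q^\uparrow,\ m-n_j=0$ | none | $q^\downarrow$ | $0$ | $\rho$ |
| down | $z=q^\downarrow$ | $m-1$ | $q^\downarrow$ | $0$ | $\rho$ |
| close | $z=q^\downarrow,\ m=0$ | none | $q''$ | $1$ | $\rho$ |

Any action may be used at any position, whether or not its tests hold. It changes the counters as shown and adds to $z$ the new label minus the tested label. Thus an action $a$ translates the position by a fixed vector $v_a$. Tests and prices refer to the position before the translation.

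Every test has the form $\ell(p)=\beta$, where $\beta$ is an integer and $\ell$ is one of the six linear forms $z,\ m,\ n_1,\ n_2,\ m-n_1,\ m-n_2$. We define the gain

$$g(a,p)=\text{price}-12\sum_{\text{tests of }a}\bigl(2^{\ell(p)-\beta}-1\bigr)^2 .$$

Let $f_1,\dots,f_{15}$ be the following functions of $p$: the constant $1$, the twelve functions $2^\ell$ and $4^\ell$, and $\rho^{2n_1}$, $\rho^{2n_2}$. They are exponentials of distinct linear forms, and $g(a,p)=\sum_ic_i(a)f_i(p)$ with rational $c_i(a)$. Denoting the discount of $a$ by $\rho(a)$, we put

$$\lambda_i(a)=\rho(a)f_i(v_a),\qquad r_i(a)=c_i(a)f_i(p_1).$$

Then $r_i(a)$ has the stated form. For the first thirteen functions, $\lambda_i(a)\le\rho\,4^Q=1/4$. For the last two, $\lambda_i(a)\le\rho$, because dec has discount $\rho^3$. If $p_t$ is the position before the $t$-th action of $w$, we have

$$R(w)=\sum_{t\ge1}D_t\,g(a_t,p_t),\qquad D_t=\prod_{u<t}\rho(a_u).\tag{1}$$

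Call a step *legal* if all its tests hold. Consider a sequence of legal steps, and suppose that dec is used at time $t$ with $n_j=n$ and $m=0$. The only legal way back to an original label consists of $n-1$ actions up, one turn, $n-1$ actions down and one close. It exists exactly when $n\ge1$. In that case close contributes

$$D_t\,\rho^3\rho^{2(n-1)+1}=D_t\,\rho^{2n+2}$$

to (1), which cancels the contribution of dec.

By induction, the successive visits of a legal sequence to original labels have $m=0$ and follow the true computation. The partial sum of (1) is zero at these visits. From a dec until the corresponding close it has a constant negative value.

Now let $t$ be the first illegal step of a word. The sum of the earlier terms is at most zero. A failed test costs at least $12\cdot\frac14=3$, and all prices are at most 1. Hence

$$R(w)\le-3D_t+\sum_{u\ge t}D_u<0 .$$

If the machine halts, every infinite word contains either an illegal step or, being legal throughout, a dec which is never closed. In both cases $R(w)<0$. Since $\lambda_i(a)\le1/4$, the function $R$ is continuous on the compact space of words. This proves (a).

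If the machine does not halt, its computation gives a legal word whose partial sums vanish infinitely often, so $R(w)=0$. Because of the six initial instructions, this word contains up, turn, and inc for both counters. Their vectors $v_a$ span $\mathbb R^4$, so no two of the $f_i$ agree on all of them. This proves (b). □

### B. The game system of a machine.

**THEOREM 1.** *There is a finite set $A$ with the following property. Consider the systems with action set $A$,*

$$|K|=2,\qquad |L|=15,\qquad |S|=3,$$

*uniformly distributed strategies and rational probabilities $W$. The secretly learnable systems among them do not form a recursively enumerable set. In particular, no algorithm decides secret learnability.*

**PROOF.** Given $N$, we take the data of Lemma 2. We fix a surjection $\iota:A_0\to I$ and put

$$\kappa=\frac1{30\bigl(1+\sum_{i,a}r_i(a)^2\bigr)} .$$

Then $\kappa|r_i(a)|\le1/30$, and so $\kappa|R_i(w)|\le2/45$ for all $w$. Let

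$$K=\{0,1\},\qquad L=I,\qquad S=\{0,+1,-1\},\qquad A=A_0\cup\{\text{wait}\}.$$

Waiting always gives the state 0. For $a\in A_0$ we put

$$W(0|0,i,a)=\lambda_i(a),\qquad W(\pm1|0,i,a)=\tfrac12\bigl(1-\lambda_i(a)\pm\kappa r_i(a)\bigr),$$

$$W(0|1,i,a)=0,\qquad W(\pm1|1,i,a)=\tfrac12\Bigl(1\pm\bigl(\mathbf 1\{\iota(a)=i\}-\tfrac1{15}\bigr)\Bigr).$$

We show that this system is secretly learnable if and only if the machine does not halt on $N$. The set of non-halting inputs is not recursively enumerable, so the theorem follows.

*(i) Case that the machine does not halt.* Let $w$ be the word of Lemma 2(b). The numbers $\pi_i=\frac1{15}+\kappa R_i(w)$ are positive and sum to 1.

We define a *round* of $2n$ stages. Player 1 first waits for $U$ stages, where $U$ is uniform on $\{0,\dots,n-1\}$. If $\theta_1=0$, he then follows $w$ until a nonzero state appears. If $\theta_1=1$, he takes one random action $a$ such that $\iota(a)$ has distribution $\pi$. After the nonzero state he waits until the round ends.

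Ignore for the moment the truncation at $2n$ stages. The state sequence is determined by $(U+T,Y)$, where $T$ is the number of actions from $A_0$ and $Y$ is the nonzero state. Given the strategies, $U$ is independent of $(T,Y)$. When $\theta_2=i$, the mean of $Y$ is $\kappa R_i(w)$ for both values of $\theta_1$. So the distribution of $Y$ does not depend on $\theta_1$.

For $\theta_1=1$ we have $T=1$, and for $\theta_1=0$ we have $E[T-1]\le1$. Shifting $U$ by $j$ changes its distribution by at most $j/n$ in total variation. The distributions of the state sequence for the two values of $\theta_1$ are therefore within $1/n$, and truncation cannot increase this distance. For $M$ independent rounds we obtain $\Delta_{2nM}\le M/n$.

On the other hand, for large $n$ each round gives player 1 an observation whose distribution is independent of $n$ and different for different values of $\theta_2$. If $\theta_1=1$, this is the pair $(a,Y)$. If $\theta_1=0$, it is $\min(T,T_0)$ for a sufficiently large fixed $T_0$, by Lemma 2(b) and the formula

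$$P(T>t\mid\theta_1=0,\theta_2=i)=\prod_{u\le t}\lambda_i(a_u).$$

Hence $\Omega_{2nM}\to0$ as $M\to\infty$, uniformly in $n\ge T_0$. We choose $M$ first and then $n$, and apply Lemma 1(c).

*(ii) Case that the machine halts.* Put $\eta=-\max_wR(w)>0$. Take any plan and any $t$. Let $Y$ be the first nonzero state in $\xi_t$, with $Y=0$ if there is none. Let $E_{ki}$ denote expectation given $\theta_1=k$, $\theta_2=i$.

If $\theta_1=1$, the first action other than waiting is chosen independently of $\theta_2$, and it produces $Y$. Therefore

$$\sum_iE_{1i}Y=0.\tag{2}$$

For $\theta_1=0$, run the plan for $t$ stages against the constant state 0 and delete the waiting actions. This gives a random finite word $a_1\cdots a_n$ whose distribution does not involve $\theta_2$. The real play follows this word until the first nonzero state. Hence

$$\sum_iE_{0i}Y=\kappa\,E\sum_i\sum_{j\le n}r_i(a_j)\prod_{u<j}\lambda_i(a_u).$$

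Extending the word to an infinite one changes $\kappa$ times the double sum by at most $15\cdot\frac1{30}\cdot\frac43\cdot4^{-n}\le4^{-n}$. Thus $\sum_iE_{0i}Y\le-\kappa\eta+E\,4^{-n}$. Comparison with (2) gives

$$\kappa\eta\le E\,4^{-n}+30\Delta_t .$$

Write $\min_{i,a}\lambda_i(a)=4^{-\gamma}$, where $\gamma\ge1$. Counting only the records in which every state is 0, and using Jensen's inequality, we have

$$\Omega_t\ge E\,4^{-\gamma n}\ge(E\,4^{-n})^\gamma .$$

Consequently $\kappa\eta\le\Omega_t^{1/\gamma}+30\Delta_t$ for every plan and every $t$. By Lemma 1(c) the system is not secretly learnable. □

By a *single-letter criterion* for given alphabets we mean a first-order formula in the numbers $W(s|k,l,a)$, built from real constants, addition, multiplication, exp, order, logical connectives and quantifiers over real numbers. This includes every finite combination of entropy inequalities with auxiliary random variables on alphabets of bounded size. A related use of undecidability, for channels with memory, is due to Agarwal [12].

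**COROLLARY 1.** *For the alphabets of Theorem 1 there is no single-letter criterion for secret learnability.*

**PROOF.** The probabilities constructed above are rational functions of $x=2^N$, and they define a system for every real $x>0$. By Wilkie's theorem [13], a subset of the real line defined by a formula of the stated kind is a finite union of points and intervals. A criterion would thus give the same answer for all large $N$, and the set of halting inputs would be recursive. □

**COROLLARY 2.** *Let fifteen Markov decision processes be given, with rational transition probabilities and the same five states, finite action set, initial state and target. It is undecidable whether a single randomized history-dependent policy reaches the target with probability at least $1/2$ in each of them.*

**PROOF.** The actions are those of $A_0$. The initial state leads to $x_0$ or $x_1$ with probability $1/2$ each. The other two states, the target and a failure state, are absorbing. In the $i$-th process, the action $a$ at $x_0$ stays there with probability $\lambda_i(a)$, reaches the target with probability $W(+1|0,i,a)$, and otherwise fails. At $x_1$ it reaches the target with probability $W(-1|1,i,a)$, and otherwise fails.

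A policy determines a random infinite word $w$ at $x_0$ and a distribution $\pi$ of $\iota(a)$ at $x_1$. Its success probability in the $i$-th process is

$$\tfrac12+\tfrac14\bigl(\kappa ER_i(w)-\pi_i+\tfrac1{15}\bigr).$$

If the machine halts, the average over $i$ is less than $1/2$. Otherwise the choice in case (i) makes all fifteen probabilities equal to $1/2$. □

## 4. Amount of information obtained secretly.

### A. Levels of moves.

We call a pair $(k,a)\in K\times A$ a *move*. Let $V(y|k,a)$ be any channel from the moves to a finite set $\mathcal Y$. For $x\in\mathbb R^{K\times A}$ we write $(xV)_k(y)=\sum_ax(k,a)V(y|k,a)$. For $U\subset\mathcal Y$ we put

$$\mathcal C(U)=\{x\ge0:\ (xV)_k(y)\text{ does not depend on }k\text{ for any }y\notin U\}.$$

The outputs in $U$ should be thought of as already frequent enough to hide a small imbalance.

**DEFINITION 2.** Put $U_{-1}=\emptyset$. For $j\ge0$, let $F_j$ be the union of the supports of the vectors in $\mathcal C(U_{j-1})$, and let $U_j$ be the set of outputs possible under some move in $F_j$. The *level* of a move is the least $j$ for which it belongs to $F_j$, and is $\infty$ if there is no such $j$.

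The sets $F_j$ and $U_j$ increase with $j$ and are constant from some index $j^*\le|K||A|$ on. If $F_0$ is empty, so are all $F_j$. For rational $V$ the levels are computed in polynomial time by linear programming. The construction, and the exponents it produces, resemble facial reduction and Sturm's error bound [14].

**LEMMA 3.** *Suppose that some move has finite level. For $0<\eta<1$ and $t\ge1$ there are distributions $\alpha_k$ on $A$ such that*

$$\alpha_k(a)\ge c\,\eta\,t^{2^{-j}-1}\quad\text{whenever }(k,a)\text{ has level }j<\infty,$$

*and such that the output distributions $\mu_k=\sum_a\alpha_k(a)V(\cdot|k,a)$ satisfy $\chi^2(\mu_k\|\mu_{k'})\le C\eta/t$ for all $k,k'$. The constants depend only on $V$.*

**PROOF.** For $0\le j\le j^*$ choose $x^j\in\mathcal C(U_{j-1})$ with support $F_j$. The sum $\sum_ax^0(k,a)$ is positive and independent of $k$, so we may take it to be 1. Put

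$$\varepsilon_j=(\eta/t)^{1-2^{-j}},\qquad x=\sum_{j\le j^*}\varepsilon_jx^j,\qquad \alpha_k(a)=\frac{x(k,a)}{\sum_{a'}x(k,a')} .$$

The denominators lie between 1 and $1+C\varepsilon_1$. This proves the first assertion.

Let $y\in U_i\setminus U_{i-1}$. Then $(x^jV)_k(y)$ vanishes for $j<i$, and for $j=i$ it is positive and independent of $k$. Therefore

$$\mu_k(y)\ge c\varepsilon_i,\qquad|\mu_k(y)-\mu_{k'}(y)|\le C(\varepsilon_{i+1}+\varepsilon_1\varepsilon_i)\le2C\varepsilon_{i+1}.$$

Outside $U_{j^*}$ all $\mu_k$ vanish. Since $\varepsilon_{i+1}^2/\varepsilon_i=\eta/t$, the second assertion follows. □

Relative entropy is additive over products and is bounded by a constant times $\chi^2$. Pinsker's inequality thus gives

$$\mathrm{TV}(\mu_k^{\otimes t},\mu_{k'}^{\otimes t})\le C\sqrt\eta.\tag{3}$$

The next lemma shows that adaptive plans cannot improve the orders of these frequencies.

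**LEMMA 4.** *There are $\Delta^*>0$ and $C$, depending only on $V$, with the following property. Let a plan be used on $V$ for $t$ stages, and suppose that the distributions of the output sequence for different $k$ are within $\Delta^*$ in total variation. Then for each $k$, with probability at least $1/2$, no move of infinite level is made and, for every $j\le j^*$, at most $Ct^{2^{-j}}$ moves of level at least $j$ are made.*

**PROOF.** We use Tucker's theorem [15]: the orthogonal complement of a subspace of $\mathbb R^n$ contains a nonnegative vector which is positive in every coordinate where all nonnegative vectors of the subspace vanish. Apply it to the equations defining $\mathcal C(U_{j-1})$. For $0\le j\le j^*+1$ we obtain functions $\varphi^j_k$ on $\mathcal Y$, vanishing on $U_{j-1}$, such that

$$\sum_k\varphi^j_k=0,\qquad \psi^j(k,a):=\sum_yV(y|k,a)\varphi^j_k(y)\ge\mathbf 1\{(k,a)\notin F_j\}.\tag{4}$$

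First take $j=j^*+1$. Let $T$ be the first stage with output outside $U_{j^*}$, and put $Z_k=\varphi^j_k(y_T)$ if $T\le t$ and $Z_k=0$ otherwise. The first move of infinite level, if there is one, occurs no later than $T$. Hence

$$E_kZ_k=E_k\sum_{u\le\min(T,t)}\psi^j(k,a_u)\ge P_k(\text{some move has infinite level}).$$

The $Z_k$ are bounded functions of the output sequence and their sum is zero. So $\sum_kE_kZ_k\le C\Delta^*$, and the probability on the right is at most $C\Delta^*$ for each $k$.

Next let $n^j_k$ be the number of moves of level at least $j$ in the play with strategy $k$, and put

$$G^j_k=\sum_{u\le t}\bigl(\varphi^j_k(y_u)-\psi^j(k,a_u)\bigr).$$

This is a sum of bounded martingale differences, and the terms belonging to moves of level less than $j$ vanish. Fix $\beta\ge1$, and put $B_0=t$ and $B_{j+1}=|K|\beta\sqrt{B_j}$. Stop the sum just before the number of moves of level at least $j$ exceeds $B_j$. Chebyshev's inequality gives

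$$P_k\bigl(n^j_k\le B_j,\ |G^j_k|>\beta\sqrt{B_j}\bigr)\le C/\beta^2.$$

Choose $\beta$ so that these probabilities, summed over $k$ and $j<j^*$, total at most $1/4$.

The plays for all $k$ can be coupled so that their output sequences coincide with probability at least $1-|K|\Delta^*$. Suppose that they coincide and that none of the exceptional events just considered occurs. If $n^j_k\le B_j$ for all $k$, then (4) gives

$$0=\sum_k\sum_{u\le t}\varphi^j_k(y_u)\ge\sum_kn^{j+1}_k-|K|\beta\sqrt{B_j}.$$

By induction, $n^j_k\le B_j\le(|K|\beta)^2t^{2^{-j}}$ for all $k$ and all $j\le j^*$. It remains to choose $\Delta^*$ with $(C+|K|)\Delta^*\le1/4$. □

### B. Conditions for secret learning.

We return to a game system. The *$l$-level* of a move is its level for the channel $V(s|k,a)=W(s|k,l,a)$. Its *common level* is its level for the channel $V((l,s)|k,a)=W(s|k,l,a)/|L|$.

A move $(k,a)$ *separates* $l$ and $l'$ if $W(\cdot|k,l,a)\ne W(\cdot|k,l',a)$. In that case $n$ independent actions with distribution $\alpha_k$ give

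$$\sum_h\sqrt{P^n_{kl}(h)P^n_{kl'}(h)}\le\exp(-c\,n\,\alpha_k(a)),\tag{5}$$

because the one-stage sum is at most $1-c\alpha_k(a)$. The left side of (5) bounds the corresponding sum of minima, and hence both error probabilities of the maximum likelihood test between $l$ and $l'$.

**DEFINITION 3.** For $k\in K$ and $l\ne l'$, put $d(k,l,l')=0$ if some move $(k,a)$ of finite $l$-level can produce under $l$ a state which it cannot produce under $l'$. We call this the *exclusion case*. Otherwise let $d(k,l,l')$ be the least $l$-level of a move $(k,a)$ separating $l$ and $l'$, or $\infty$ if there is none. The *depth* $d$ of the system is the maximum of these numbers.

**THEOREM 2.** (a) *If for every $k$ and $l\ne l'$ some move $(k,a)$ of finite common level separates $l$ and $l'$, the system is secretly learnable.*

(b) *If the system is secretly learnable, its depth is finite.*

**PROOF.** (a) Use independent actions with the distributions of Lemma 3 for the common channel. Its $\chi^2$-divergence is the average of the divergences for the individual $l$. So $\Delta_t\le C\sqrt\eta$ as in (3). For fixed $\eta$, (5) shows that $\Omega_t\to0$. Lemma 1(c) applies.

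(b) Suppose that $d(k,l,l')=\infty$. Then $P^t_{kl}$ and $P^t_{kl'}$ agree on every record containing only moves of finite $l$-level. If $\Delta_t$ is small enough, Lemma 4 gives these records probability at least $1/2$ under $(k,l)$. Hence $\Omega_t\ge1/2$. □

For positive probabilities we obtain a simple criterion. Its first condition asks for a non-revealing mixed action in the sense of Aumann and Maschler [16], and its sufficiency rests on the square root law.

**COROLLARY 3.** *Suppose that all $W(s|k,l,a)$ are positive. The system is secretly learnable if and only if both of the following hold:*

(i) *there are distributions $\alpha_k$ on $A$ such that $\sum_a\alpha_k(a)W(\cdot|k,l,a)$ is independent of $k$ for every $l$;*

(ii) *for every $k$ and $l\ne l'$, some move $(k,a)$ separates $l$ and $l'$.*

**PROOF.** Under (i) the set $U_0$ of the common channel contains all outputs, so all common levels are at most 1. Theorem 2(a) gives sufficiency. For necessity, (ii) follows from Theorem 2(b), and (i) follows by taking a limit point of the first-stage distributions of plans whose leak tends to zero. □

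**EXAMPLE 1.** The condition of Theorem 2(a) is not necessary. Let $K=\{0,1\}$, $L=\{1,2\}$, $S=\{0,1,2,*\}$ and $A=\{\text{wait},a,b\}$. Waiting gives the state 0. The other actions give the states in Table 2 with certainty.

Table 2

| move | $l=1$ | $l=2$ |
|---|---|---|
| $(0,a)$ | $1$ | $0$ |
| $(0,b)$ | $*$ | $2$ |
| $(1,a)$, $(1,b)$ | $1$ | $2$ |

The equations for the outputs $(1,*)$, $(2,2)$ and $(1,1)$, taken in this order, show that only waiting has finite common level. Nevertheless player 1 can wait a uniformly distributed time in $\{0,\dots,n-1\}$, play $a$, and play $b$ if the state is still 0. He then learns $\theta_2$, and $\Delta_t\le1/n$. This is the simplest instance of the mechanism used in Theorem 1.

### C. The rate of learning.

Let $M(t,\delta)$ be the infimum of $M_t$ over the plans with $J_{2:1}(t)\le\delta$.

**THEOREM 3.** *Let the system be secretly learnable, with depth $d$.*

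(a) *For every $\delta>0$ there is $c_\delta>0$ such that, for all large $t$,*

$$M(t,\delta)\le\exp\bigl(-c_\delta\,t^{1/2^d}\bigr).$$

(b) *If $d\ge1$, there are $\delta_0>0$ and $C$ such that, for all $\delta\le\delta_0$ and $t\ge1$,*

$$M(t,\delta)\ge\exp\bigl(-C\,t^{1/2^d}\bigr).$$

**PROOF.** (a) Player 1 makes a guess and then tries to confirm it, as in the scheme of Yamamoto and Itoh [17]. Fix small $\zeta,\eta>0$. By Lemma 1 there is a plan of some length $t_0$ with $\Delta_{t_0}\le\zeta$, giving a guess $\hat l$ which is wrong with probability at most $\zeta$ under every $(k,l)$. He uses this plan first.

Since $d<\infty$, Lemma 3 applies to the channel of each $l$. Let $\alpha^l_k$ be the resulting distributions for $\eta$ and $t$. For the next $\lfloor(t-t_0)/2\rfloor$ stages he takes independent actions with distribution $\alpha_k^{\hat l}$. He regards $\hat l$ as *confirmed* if the record of this block passes the following test for every $l'\ne\hat l$:

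* in the exclusion case for $(k,\hat l,l')$, it contains an action and state which are impossible under $l'$;
* otherwise, it is more likely under $\hat l$ than under $l'$.

If $\hat l$ is confirmed, he continues with $\alpha_k^{\hat l}$ and answers $\hat l$. If not, he takes uniformly random actions in the remaining stages and answers by maximum likelihood from those stages.

Let $l$ be the true strategy. A wrong guess is never confirmed in the exclusion case for $(k,\hat l,l)$. Otherwise it is confirmed with probability at most $\exp(-c\eta\,t^{2^{-d}})$, by Lemma 3 and (5). The final maximum likelihood decision has error at most $Ce^{-ct}$, because every pair is separated by some move. Lemma 1(b) now gives the required bound on $M_t$.

A correct guess is confirmed with probability tending to 1. For the likelihood tests this follows from (5). In the exclusion case an excluding observation has probability at least $c\eta\,t^{2^{-j}-1}$ at each stage, for some finite $j$, and so occurs with probability tending to 1.

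Thus, except with probability $\zeta+o(1)$, the play agrees with an ideal play in which the first block is followed by independent actions with distribution $\alpha^l_k$. By (3), the state sequences of the ideal plays for different $k$ are within $\zeta+C\sqrt\eta$ in total variation. Hence

$$\Delta_t\le3\zeta+C\sqrt\eta+o(1).$$

For sufficiently small $\zeta$ and $\eta$, Lemma 1(a) gives $J_{2:1}(t)\le\delta$ for all large $t$.

(b) Choose $(k,l,l')$ with $d(k,l,l')=d$. This is not an exclusion case. By Lemma 1(a), Lemma 4 applies to the channel of $l$ when $\delta_0$ is small. With $P^t_{kl}$-probability at least $1/2$, the record $h$ therefore contains no move of infinite $l$-level and at most $Ct^{2^{-d}}$ moves of $l$-level at least $d$.

In the ratio $P^t_{kl'}(h)/P^t_{kl}(h)$ the factors coming from the plan cancel. A move of $l$-level less than $d$ contributes the factor 1. Every other move of such a record contributes at least $\omega$, the least positive value of $W$. Hence

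$$\Omega_t\ge\tfrac12\,\omega^{Ct^{2^{-d}}},$$

and Lemma 1(b) completes the proof. □

**EXAMPLE 2.** Fix $d\ge1$. Let $K=\{+,-\}$, $L=\{1,2\}$, $A=\{0,\dots,d\}$ and $S=A\times\{+,-\}$.

* Action 0 gives $(0,+)$ and $(0,-)$ with probability $1/2$ each.
* An action $j\ge1$ gives $(j-1,k)$ with probability $1/2$, where $k$ is player 1's strategy.
* For $1\le j<d$ it otherwise gives $(j,+)$ and $(j,-)$, with probability $1/4$ each.
* For $j=d$ these two probabilities are $1/3,\,1/6$ if $l=1$, and $1/6,\,1/3$ if $l=2$.

For $i<d$, the excess of $(i,+)$ over $(i,-)$ under weights $x$ is $x(+,i+1)/2$ for the strategy $+$, and $-x(-,i+1)/2$ for the strategy $-$. If these two states lie outside $U$, the equations of $\mathcal C(U)$ therefore force $x(\pm,i+1)=0$. Conversely, equal weights on the actions $0,\dots,j$ balance all states with first coordinate at least $j$.

By induction, the common level and both $l$-levels of action $j$ equal $j$. Only action $d$ separates the strategies of player 2, and there is no exclusion case. So the system is secretly learnable by Theorem 2(a), and its depth is $d$. For $d=2$ and small fixed $\delta$, Theorem 3 gives a fourth root law, $M(t,\delta)=\exp(-\Theta(t^{1/4}))$.

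## 5. Discussion.

The results separate two tasks of player 1.

(1) *Confirming a correct guess in secret.* This is governed by the levels, which are found by linear programming. It determines the power of $t$ in the error exponent.

(2) *Reaching a first good guess in secret.* This takes a bounded number of stages for each fixed allowance $\delta$, and so does not affect that power. Yet its feasibility for all $\delta$ is undecidable.

In the hierarchy of games proposed in [1], our systems are repetitions of a one-stage game, the lowest class in which information plays a role. Undecidability therefore carries over to every model containing them, such as models with hidden actions and Markovian states, an active opponent or additional players. We make no claim about rates in those larger models.

Theorem 1 concerns whether the leak can be made arbitrarily small. It does not show that the least possible leak is hard to approximate, and we leave that question open. We also do not know the least number of strategies of player 2 for which the problem is undecidable. By Corollary 3, some zero probabilities are indispensable.
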